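# The sharp class of constraints for existence in constrained unbalanced optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** In constrained unbalanced optimal transport, the Wasserstein–Fisher–Rao energy is minimized over paths whose density, momentum and source satisfy affine integral inequalities. Nishino, Bauer, Needham and Charon proved that a feasible problem has a minimizer when there are finitely many constraints, all with continuous data. We determine exactly which bounded Borel constraint functions can replace the continuous ones. Existence holds for arbitrary families of constraints with measurable bounds, provided each constraint function passes a semicontinuity test on single curves. Every function that fails the test can be combined with continuous constraints to give a feasible problem with no minimizer. For time-independent functions the test is explicit: the density weight is lower semicontinuous, the source weight is continuous, and the circulation of the momentum weight around short loops is of smaller order than their length. In that case two constraints suffice for the counterexample.

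## 1. Introduction

Optimal transport compares two probability measures through the cheapest way of moving one onto the other. Benamou and Brenier [BB00] expressed the quadratic transport cost as the least kinetic energy of a path of measures. Allowing mass to grow and decay along the path leads to unbalanced transport and the Wasserstein–Fisher–Rao (WFR) distance [CPSV18, KMV16, LMS18]. Informally, one minimizes

$$\int_0^1\!\!\int_\Omega \frac{|\omega|^2+\delta^2\zeta^2}{2\rho}\,dx\,dt\qquad\text{subject to}\qquad \partial_t\rho+\nabla\cdot\omega=\zeta,$$

with prescribed endpoints $\rho_0,\rho_1$.

Applications often provide information at intermediate times as well. Bauer, Charon, Needham and Nishino [BCNN24] modeled it by affine equalities on the density $\rho$. In [NBNC25] the same authors introduced the more general constraints

$$\int_\Omega H_i^\rho(t,\cdot)\,d\rho_t+\int_\Omega H_i^\omega(t,\cdot)\cdot d\omega_t+\int_\Omega H_i^\zeta(t,\cdot)\,d\zeta_t\le F_i(t)\quad\text{for a.e. }t. \tag{1.1}$$

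Their main theorem [NBNC25, Theorem 3.5] concerns finitely many continuous $H_i$ and $F_i$. It states that if some path of finite energy satisfies (1.1), then an optimal path exists.

This leaves two questions. First, constraints attached to a region involve indicator functions, which are not continuous. Second, bounds on entropy, variance or congestion do not reduce to finitely many affine inequalities, and [NBNC25, Section 6] leaves their treatment open.

### 1.1. Main contributions

We answer both questions and show that the answer to the first is optimal.

**Existence for admissible constraints.** Definition 3.1 introduces *admissible* constraint functions through a test on single curves in $\Omega$. Theorem 3.3 shows that feasibility implies existence for any family of admissible $H_i$ and any measurable $F_i$. Arbitrary weak* closed conditions on $\rho_t$ may be added, as may convex conditions on $(\rho_t,\omega_t,\zeta_t)$.

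**Necessity of admissibility.** Let $H$ be any bounded Borel function that is not admissible, and let the endpoints be arbitrary. Theorem 3.5 adds countably many continuous constraints to $H$ and obtains a feasible problem with no minimizer. So among classes of bounded Borel functions containing the continuous ones, the admissible class is the largest for which Theorem 3.3 holds.

**An explicit criterion for static constraints.** Theorem 4.1 shows that a time-independent $H$ is admissible exactly when $H^\rho$ is lower semicontinuous, $H^\zeta$ is continuous, and

$$\oint_\gamma H^\omega\cdot dx=o(\operatorname{length}\gamma)\qquad\text{as }\operatorname{length}\gamma\to0 .$$

Otherwise existence already fails with a continuous bound $F$ and one additional continuous constraint on the density.

### 1.2. Relationship to existing literature

The closest results are [NBNC25, Theorem 3.5] and [BCNN24, Theorem 4.3]. The latter treats density equalities with continuous $H$ and integrable $F$. Both are proved by Fenchel–Rockafellar duality, and both are contained in Theorem 3.3. Closed conditions on the density alone can be handled by standard compactness arguments; see [BJO09] for congestion in the balanced case and [BF20] for compactness of WFR paths. The new points here are the discontinuous weights on the controls and the two converse results.

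Our existence proof uses the superposition principle of Bredies, Carioni and Fanzon [BCF22], and the normalization by dilations of a cone found in [LMS18, GNV20]. Wu and Rantzer [WR26] apply the same principle to unbalanced transport for control systems with continuous coefficients.

Semicontinuity of functionals with discontinuous integrands is a classical subject [DBD83, Amb87]. Our loop condition expresses, for line integrals, the continuity property that defines the charges of De Pauw, Moonens and Pfeffer [DMP09]. Section 4 borrows Mañé's action potential [Mañ97] and the Maupertuis–Jacobi parametrization from Lagrangian dynamics.

### 1.3. Motivating examples for discontinuous constraints

**Regional budgets.** A limit on net mass creation in a region $R$ corresponds to $H^\zeta=\mathbf 1_R$.

**Currents.** Requiring the momentum in $R$ to follow a direction $\mathbf v$ on average corresponds to $H^\omega=-\mathbf v\mathbf 1_R$.

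Both types occur in the experiments of [NBNC25, Section 5.4], outside the hypotheses of the existence theorem there. We will see that feasibility does not imply existence for the budget. For the current, the answer depends on the direction of $\mathbf v$.

### 1.4. Outline of the paper

Section 2 collects background. Section 3 proves the existence theorem and its converse, and Section 4 treats static constraints. Section 5 gives examples, and Section 6 discusses what remains open.

## 2. Background: Wasserstein–Fisher–Rao Paths and Particles

Fix $\delta>0$. Let $\Omega\subset\mathbb R^n$ be the closure of a nonempty bounded open set with Lipschitz boundary. Such a set is locally quasiconvex: there are $Q\ge1$ and $r_*>0$ such that any $x,y\in\Omega$ with $|x-y|\le r_*$ are joined in $\Omega$ by a curve of length at most $Q|x-y|$. We call such a curve a **short arc**.

### 2.1. Paths of finite energy

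A triple $\mu=(\rho,\omega,\zeta)$ of finite measures on $[0,1]\times\Omega$, with $\rho\ge0$, solves the **continuity equation** from $\rho_0$ to $\rho_1$ if

$$\int\partial_t\varphi\,d\rho+\int\nabla\varphi\cdot d\omega+\int\varphi\,d\zeta=\int\varphi(1,\cdot)\,d\rho_1-\int\varphi(0,\cdot)\,d\rho_0\qquad\text{for all }\varphi\in C^1 .$$

Its **energy** is

$$E(\mu)=\frac12\int\big(|v|^2+\delta^2g^2\big)\,d\rho\qquad\text{if }\omega=v\rho,\ \zeta=g\rho,$$

and $+\infty$ otherwise. This functional is convex and weak* lower semicontinuous. A **path** will always mean a solution of finite energy. The density of a path disintegrates as $\rho=dt\otimes\rho_t$, where $t\mapsto\rho_t$ is weak* continuous and takes the given endpoint values. See [CPSV18, BF20] for these facts.

The mass $N(t)=\rho_t(\Omega)$ satisfies $\dot N=\int g\,d\rho_t$. By Cauchy–Schwarz, $\sqrt N\in W^{1,2}(0,1)$ and

$$4\Big|\frac{d}{dt}\sqrt N\Big|^2\le\int g^2\,d\rho_t\quad\text{for a.e. }t. \tag{2.1}$$

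Where $N>0$, equality holds exactly when $g(t,\cdot)$ is constant $\rho_t$-a.e. In particular, $\sup N$ is bounded in terms of $\rho_0(\Omega)$ and $E(\mu)$.

### 2.2. Particles and superposition

A **particle** is a $W^{1,2}$ curve $z$ on $[0,1]$ with values in the closed cone $\{(r,rx):r\ge0,\ x\in\Omega\}$. We write $z=(\sqrt m,\sqrt m\,\gamma)$, where the position $\gamma$ is defined on $\{m>0\}$. Particles carry the topology of uniform convergence. Each particle defines a path

$$\pi[z]=\pi[m,\gamma]=dt\otimes(m,\ m\dot\gamma,\ \dot m)\,\delta_{\gamma(t)},$$

understood to vanish where $m=0$. We have $\pi[\lambda z]=\lambda^2\pi[z]$ for $\lambda\ge0$. Differentiating $z$ gives

$$m+m|\dot\gamma|+|\dot m|\le C\sqrt m\,(|z|+|\dot z|),\qquad \|z\|_{W^{1,2}}^2\le C\int_{\{m>0\}}\Big(m+m|\dot\gamma|^2+\frac{\dot m^2}{m}\Big)dt, \tag{2.2}$$

where $C$ depends only on $\Omega$.

**Theorem 2.1** ([BCF22, Theorem 1.1]). *For every path $\mu=(\rho,v\rho,g\rho)$ there is a finite positive Borel measure $\sigma$ on particles such that $\rho_t=\int m(t)\delta_{\gamma(t)}\,d\sigma$ for all $t$. Moreover, $\sigma$-almost every particle satisfies $\dot\gamma=v(t,\gamma)$ and $\dot m=g(t,\gamma)m$ a.e. on $\{m>0\}$.*

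The cited result is applied here on each of the finitely many components of $\Omega$. Its characteristics are particles in our sense, because $\int m(|v|^2+g^2)(t,\gamma)\,dt<\infty$ holds $\sigma$-a.e. by Tonelli's theorem. It follows that $\mu=\int\pi[z]\,d\sigma(z)$.

**Lemma 2.2.** *Suppose that, over an open time interval, the density of a path is concentrated on the graphs of countably many absolutely continuous curves $\xi_k$. Then $v(t,x)=\dot\xi_k(t)$ holds $\rho$-a.e. on the graph of $\xi_k$, and $\rho$ determines $\omega$ and $\zeta$ over that interval.*

*Proof.* Two absolutely continuous curves have the same derivative at almost every time at which they coincide. With Theorem 2.1, this gives the formula for $v$, and hence $\omega$. The continuity equation then gives $\zeta$. ∎

## 3. Admissible Constraints for Unbalanced Optimal Transport

### 3.1. The constraint model

A **constraint function** is a bounded Borel map

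$$H=(H^\rho,H^\omega,H^\zeta):[0,1]\times\Omega\to\mathbb R\times\mathbb R^n\times\mathbb R .$$

Paths may be singular, so we do not identify functions that agree Lebesgue-almost everywhere. In proofs we write $H=(a,b,c)$. For a path $\mu$, put

$$L_H\mu(t)=\int_\Omega\big(H^\rho+H^\omega\cdot v+H^\zeta g\big)(t,x)\,d\rho_t(x).$$

This is the left side of (1.1). It belongs to $L^2(0,1)$ and depends linearly on $\mu$.

**Definition 3.1.** A constraint function $H$ is **admissible** if the following hold for every compact interval $I\subset[0,1]$ and every sequence of curves in $\Omega$ with $\gamma_k\rightharpoonup\gamma$ in $W^{1,2}(I;\mathbb R^n)$:

- **(A1)** $\displaystyle\int_I\big[H^\rho(t,\gamma)+H^\omega(t,\gamma)\cdot\dot\gamma\big]dt\le\liminf_k\int_I\big[H^\rho(t,\gamma_k)+H^\omega(t,\gamma_k)\cdot\dot\gamma_k\big]dt$;
- **(A2)** $H^\zeta(\cdot,\gamma_k)\to H^\zeta(\cdot,\gamma)$ in $L^2(I)$.

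For example, suppose that for a.e. $t$ the function $H^\rho(t,\cdot)$ is lower semicontinuous and $H^\omega(t,\cdot)$, $H^\zeta(t,\cdot)$ are continuous. Then $H$ is admissible, by Fatou's lemma and dominated convergence. In particular, continuous functions are admissible. Section 5 gives examples that are not of this form.

**Definition 3.2.** Let $\rho_0,\rho_1\in\mathcal M^+(\Omega)$, and let $\mathcal I$ be any index set. For $i\in\mathcal I$, let $H_i$ be a constraint function and let $F_i:[0,1]\to(-\infty,+\infty]$ be measurable. For $t\in[0,1]$, let $\mathcal K_t\subset\mathcal M^+(\Omega)$ be weak* closed. The **constrained WFR problem** is

$$\inf\Big\{E(\mu)\ :\ \mu\text{ is a path from }\rho_0\text{ to }\rho_1,\ \ L_{H_i}\mu\le F_i\text{ a.e. for each }i,\ \ \rho_t\in\mathcal K_t\text{ for all }t\Big\}. \tag{3.1}$$

It is **feasible** if there is a path satisfying these conditions.

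Unless stated otherwise, $\mathcal K_t=\mathcal M^+(\Omega)$. An equality counts as two inequalities, with functions $H$ and $-H$.

### 3.2. Existence of minimizers

**Theorem 3.3.** *If every $H_i$ is admissible and (3.1) is feasible, then (3.1) has a minimizer.*

The proof reduces to a statement about single particles. Let $\mathcal B$ be the set of particles with $\|z\|_{W^{1,2}}\le1$. By the Arzelà–Ascoli theorem, it is a compact metric space for the uniform distance.

**Lemma 3.4.** *If $H$ is admissible and $A\subset[0,1]$ is Borel, then $z\mapsto\int_AL_H\pi[z]\,dt$ is bounded and lower semicontinuous on $\mathcal B$.*

*Proof.* By (2.2), the functions $L_H\pi[z]$, $z\in\mathcal B$, are bounded in $L^2$. It therefore suffices to show that if $z_k\to z$ in $\mathcal B$ and $L_H\pi[z_k]\rightharpoonup\bar L$ in $L^2$, then $\bar L\ge L_H\pi[z]$ a.e.

On $\{m=0\}$ we have $m_k\to0$ uniformly. By (2.2), both $\bar L$ and $L_H\pi[z]$ vanish a.e. there.

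Let $I\subset\{m>0\}$ be a compact interval. On $I$, both $m_k\to m$ and $\gamma_k\to\gamma$ hold uniformly and weakly in $W^{1,2}$. Write

$$L_H\pi[z_k]=m_kp_k+\dot m_k\,c(\cdot,\gamma_k),\qquad p_k=a(\cdot,\gamma_k)+b(\cdot,\gamma_k)\cdot\dot\gamma_k,$$

and define $p$ from $\gamma$ in the same way. Along a subsequence, $p_k\rightharpoonup\bar p$ in $L^2(I)$. Applying (A1) on every subinterval of $I$ gives $\bar p\ge p$ a.e. By (A2), $\dot m_kc(\cdot,\gamma_k)\rightharpoonup\dot m\,c(\cdot,\gamma)$ in $L^1(I)$. Hence

$$\bar L=m\bar p+\dot m\,c(\cdot,\gamma)\ge L_H\pi[z]\quad\text{a.e. on }I.$$

Countably many such intervals cover $\{m>0\}$. ∎

*Proof of Theorem 3.3.* Let $(\mu^k)$ be a minimizing sequence. Its masses are uniformly bounded by (2.1). Represent $\mu^k$ by a measure $\tilde\sigma_k$ as in Theorem 2.1. Let $\sigma_k$ be the image of $\|z\|_{W^{1,2}}^2\,\tilde\sigma_k$ under $z\mapsto z/\|z\|_{W^{1,2}}$. By homogeneity and (2.2),

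$$\mu^k=\int_{\mathcal B}\pi[z]\,d\sigma_k(z),\qquad \sigma_k(\mathcal B)\le C\int\big(1+|v_k|^2+g_k^2\big)\,d\rho^k\le C'.$$

Since $\mathcal B$ is compact, a subsequence of $(\sigma_k)$ converges weak* to a measure $\sigma$.

Lemma 3.4, applied to $\pm H$ for continuous $H$, shows that $z\mapsto\pi[z]$ is weak* continuous on $\mathcal B$. Hence $\mu^k$ converges weak* to $\mu=\int\pi[z]\,d\sigma$. This limit solves the continuity equation, and $E(\mu)\le\liminf E(\mu^k)$. The map $z\mapsto m(t)\delta_{\gamma(t)}$ is also continuous. Thus $\rho^k_t\to\rho_t$ for every $t$, and $\rho_t\in\mathcal K_t$.

Fix $i$, choose Borel representatives, and let $A=\{L_{H_i}\mu>F_i\}$. By the monotone class theorem, the representations of $\mu^k$ and $\mu$ can be tested against the bounded Borel function $\mathbf 1_AH_i$. Lemma 3.4 and the portmanteau theorem give

$$\int_AL_{H_i}\mu\,dt=\int_{\mathcal B}\int_AL_{H_i}\pi[z]\,dt\,d\sigma\le\liminf_k\int_AL_{H_i}\mu^k\,dt\le\int_AF_i\,dt .$$

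This forces $|A|=0$. The subsequence does not depend on $i$, so $\mu$ satisfies all the constraints and is a minimizer. ∎

### 3.3. Necessity of admissibility

A constraint that is not closed under limits does not by itself prevent existence. The paths that detect the failure may oscillate, and so be too expensive to form a minimizing sequence. The next proof builds a problem in which they must be used.

**Theorem 3.5.** *Let $H$ be a constraint function that is not admissible, and let $\rho_0,\rho_1\in\mathcal M^+(\Omega)$ be arbitrary. There are $F\in L^2(0,1)$ and continuous functions $H_i,F_i$, $i\in\mathbb N$, such that the problem with constraints $L_H\mu\le F$ and $L_{H_i}\mu\le F_i$ is feasible and has no minimizer.*

*Proof.* **Step 1: a defect on a set of positive measure.** Let $\gamma_k\rightharpoonup\gamma_\infty$ violate (A1) or (A2) on an interval $I_0$. For $k\le\infty$, put

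$$p_k=a(\cdot,\gamma_k)+b(\cdot,\gamma_k)\cdot\dot\gamma_k,\qquad c_k=c(\cdot,\gamma_k).$$

Passing to a subsequence, we may assume that

$$p_k\rightharpoonup\bar p,\qquad c_k\rightharpoonup\bar c,\qquad (c_k-c_\infty)^2\rightharpoonup q\qquad\text{in }L^2(I_0),$$

and that $\int\bar p<\int p_\infty$ or $q\ne0$. Given a bounded Borel function $g(t,x)$, set

$$m_k(t)=\exp\int_{\min I_0}^tg(s,\gamma_k(s))\,ds,\qquad l_k=m_k\big(p_k+c_k\,g(\cdot,\gamma_k)\big).$$

We choose $g$ so that $m_k\to m_\infty$ uniformly and $l_k\rightharpoonup l_\infty-\Delta$ in $L^2$, with $\Delta>0$ on a set of positive measure. At least one of the following cases applies, where $P$ is a sufficiently large constant.

- If $\int\bar p<\int p_\infty$, take $g=0$. Then $\Delta=p_\infty-\bar p$.
- If $\bar c\ne c_\infty$, take $g=-P(\bar c-c_\infty)$. Then $m_k=m_\infty$ and $\Delta=m_\infty\big(p_\infty-\bar p+P(\bar c-c_\infty)^2\big)$.
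- If $\bar c=c_\infty$ and $q\ne0$, take $g(t,x)=-P\big(c(t,x)-c_\infty(t)\big)$. Then $m_k\to m_\infty=1$ and $\Delta=p_\infty-\bar p+Pq$.

Choose a compact interval $I\subset I_0\cap(0,1)$ that meets $\{\Delta>0\}$ in positive measure. Take it so short that $\gamma_\infty(I)$ misses some closed ball $B\subset\Omega$. After discarding finitely many indices, every $\gamma_k(I)$ misses $B$.

**Step 2: making the defect uniform.** Restrict $m_k$ and $\gamma_k$ to $I$, and extend them continuously by constants. Put $g=0$ for $t\notin I$. Let $\theta\in C^1([0,1];[0,1])$ equal $1$ on $I$ and be positive exactly on an interval $(t_0,t_1)$, where $0<t_0<t_1<1$. Define

$$\pi^k=\pi[\theta^2m_k,\gamma_k],\qquad k\le\infty .$$

These paths have bounded energies. The functions $L_H\pi^k$ equal $l_k$ on $I$ and are uniformly bounded off $I$.

All the $\pi^k$ have the same growth rate $g+2\dot\theta/\theta$, and their velocities agree a.e. where their positions do. They therefore share their velocity and growth fields. It follows that $E$ is affine on their countable convex combinations.

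By Mazur's lemma, there are finite convex combinations $\nu^j$ of $\{\pi^k:j\le k<\infty\}$ such that

$$\sum_j\big\|L_H\nu^j-(l_\infty-\Delta)\big\|_{L^2(I)}<\infty. \tag{3.2}$$

Apply Egorov's theorem and discard finitely many $j$. We obtain a set $S\subset I$ with $|S|>0$ and $\inf_S\Delta>0$, and numbers $\varepsilon_j\in(0,\frac12)$ tending to zero, such that

$$|l_\infty-L_H\nu^j-\Delta|\le\tfrac12\varepsilon_j\Delta\quad\text{on }S .$$

**Step 3: markers.** We attach to each $\nu^j$ a light particle, which labels it and adjusts its energy. Fix $K>\sup_j|E(\nu^j)-E(\pi^\infty)|$ and disjoint open balls $B_j\subset B$. Let $y_j$ run back and forth at constant speed $s_j$ along a closed segment in $B_j$. The marker $\pi[\eta_j\theta^2,y_j]$ has energy

$$\eta_j\int_0^1\big(\tfrac12s_j^2\theta^2+2\delta^2\dot\theta^2\big)\,dt .$$

For each sufficiently small $\eta_j>0$, we can choose $s_j$ so that this energy equals the positive number

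$$K(1+2\varepsilon_j)-E(\nu^j)+E(\pi^\infty).$$

Then $\eta_js_j=O(\sqrt{\eta_j})$. We may therefore fix $\eta_j\le1/j$ so small that $|L_H\pi[\eta_j\theta^2,y_j]|\le\frac12\varepsilon_j\inf_S\Delta$ a.e.

Let $\beta$ be the path with zero momentum and density

$$\Big(\frac{(t_0-t)_+}{t_0}\Big)^2\rho_0+\Big(\frac{(t-t_1)_+}{1-t_1}\Big)^2\rho_1 .$$

Define paths from $\rho_0$ to $\rho_1$ by

$$\mu^j=\beta+\nu^j+\pi[\eta_j\theta^2,y_j],\qquad\mu^\infty=\beta+\pi^\infty,\qquad \mu^\lambda=\sum_{j\le\infty}\lambda_j\mu^j,$$

where $\lambda$ is a probability vector on $\mathbb N\cup\{\infty\}$. The path $\beta$, the individual markers and the family $(\pi^k)$ are carried by disjoint sets. Hence

$$E(\mu^\lambda)=E(\mu^\infty)+K\sum_{j<\infty}\lambda_j(1+2\varepsilon_j). \tag{3.3}$$

Moreover, $L_H\mu^\infty=l_\infty$ on $S$, and for $j<\infty$,

$$(1-\varepsilon_j)\Delta\le l_\infty-L_H\mu^j\le(1+\varepsilon_j)\Delta\quad\text{a.e. on }S. \tag{3.4}$$

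**Step 4: the continuous constraints.** Let $(\varphi_i)$ be a dense sequence in $C(\Omega)$. Let $\chi_j\in C_c^\infty(B_j)$ equal $1$ near the segment traced by $y_j$. For all $i,j\in\mathbb N$, impose

$$\int\varphi_i\,d\rho_t\le\max_{k\le\infty}\int\varphi_i\,d\rho^k_t,\qquad \theta(t)\int\chi_j\,d\zeta_t-2\dot\theta(t)\int\chi_j\,d\rho_t=0, \tag{3.5}$$

where $\rho^k$ is the density of $\mu^k$. The maxima are continuous in $t$, because $\int\varphi_i\,d\rho^k_t\to\int\varphi_i\,d\rho^\infty_t$ uniformly. So (3.5) is a countable family of constraints with continuous data. Every $\mu^\lambda$ satisfies it.

Conversely, let $\mu$ be a path from $\rho_0$ to $\rho_1$ satisfying (3.5). We claim that, for some $\lambda$,

$$\mu=\mu^\lambda\ \text{ over }(t_0,t_1),\qquad E(\mu)\ge E(\mu^\lambda). \tag{3.6}$$

By continuity, the inequalities in (3.5) hold for every $t$. The set of all $\rho_t^\lambda$ is convex and weak* compact, being a continuous affine image of the probability measures on the compact space $\mathbb N\cup\{\infty\}$. The Hahn–Banach theorem therefore gives $\rho_t=\sum_j\lambda_j(t)\rho^j_t$ for some probability vector $\lambda(t)$.

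For $t\in(t_0,t_1)$ and $j<\infty$, we have $\nabla\chi_j=0$ $\rho_t$-a.e. and

$$n_j(t):=\int\chi_j\,d\rho_t=\lambda_j(t)\,\eta_j\,\theta(t)^2 .$$

By the continuity equation and (3.5), $n_j$ is absolutely continuous and $\dot n_j=2\dot\theta n_j/\theta$. So $\lambda(t)$ is a constant $\lambda$ on $(t_0,t_1)$, and Lemma 2.2 gives the first part of (3.6). At the remaining times, $\rho_t$ is the density of $\beta$. Since $\beta$ has zero velocity and gives equality in (2.1), $\mu$ spends at least as much energy as $\beta$ at those times. This proves (3.6).

**Step 5: the infimum is not attained.** Put

$$F=l_\infty-\tfrac12\Delta\ \text{ on }S,\qquad F=\sup_{j\le\infty}L_H\mu^j\ \text{ off }S .$$

By (3.2) and the uniform bounds above, $F\in L^2(0,1)$.

Suppose that $\mu$ satisfies (3.5) and $L_H\mu\le F$. By (3.4) and (3.6), $\sum_{j<\infty}\lambda_j(1+\varepsilon_j)\ge\frac12$. Since every $\varepsilon_j$ is positive, (3.3) gives

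$$E(\mu)>E(\mu^\infty)+K/2 .$$

On the other hand, fix $j$ and take $\lambda_j=\frac1{2(1-\varepsilon_j)}$ and $\lambda_\infty=1-\lambda_j$. By (3.4), $\mu^\lambda$ satisfies all the constraints. Its energy tends to $E(\mu^\infty)+K/2$ as $j\to\infty$. ∎

**Remark 3.6.** The bound $F$ in Theorem 3.5 cannot always be continuous. Let $A\subset[0,1]$ be closed, nowhere dense and of positive measure. Fix $x_0\in\Omega$ and take $H=(-\mathbf 1_A(t)\mathbf 1_{\{x\ne x_0\}},0,0)$. Constant curves show that (A1) fails. However, if $F$ is continuous and the constraint is feasible, then $F\ge0$ everywhere, and every path satisfies the constraint.

## 4. Static Constraints

When $H$ does not depend on time, admissibility can be read off its three components. The converse then needs only two constraints and continuous bounds.

### 4.1. An explicit characterization

A **loop** is a closed Lipschitz curve in $\Omega$ of positive length $\ell(\gamma)$. For a bounded Borel field $b$, put

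$$\varpi_b(r)=\sup\Big\{\frac1{\ell(\gamma)}\Big|\int_\gamma b\cdot dx\Big|\ :\ \gamma\text{ is a loop with }\ell(\gamma)\le r\Big\}.$$

**Theorem 4.1.** *For a constraint function $H$ independent of $t$, the following are equivalent.*

1. *$H$ is admissible.*
2. *$H^\rho$ is lower semicontinuous, $H^\zeta$ is continuous, and $\varpi_{H^\omega}(r)\to0$ as $r\to0$.*
3. *For all $\rho_0,\rho_1\in\mathcal M^+(\Omega)$, $F\in C([0,1])$ and $G\in C(\Omega)$, the problem with the two constraints*
$$L_H\mu\le F,\qquad\int G\,d\rho_t\le1 \tag{4.1}$$
*has a minimizer whenever it is feasible.*

The hardest implication is the necessity of the loop condition. When it fails, mass can lower $L_H\mu$ by circling on very small loops. We will choose $G$ so that this is optimal only in the limit where the loops shrink to a point. The lower bound comes from the following lemma.

Assume that $0\in\Omega$, and let $M$ bound $|a|$, $|b|$ and $|c|$. Set

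$$\Lambda=M+1,\qquad w=\sqrt{2(\Lambda+a)},\qquad \kappa=\limsup_{\ell(\gamma)\to0}\frac{-\int_\gamma b\cdot dx}{\int_\gamma w\,ds}, \tag{4.2}$$

where the upper limit is over loops based at $0$. The weight $w$ is bounded and at least $\sqrt2$, and $0\le\kappa<\infty$.

**Lemma 4.2.** *There are a Lipschitz function $u$ and a continuous function $\eta\ge0$ on $\Omega$, with $u(0)=\eta(0)=0$, such that every absolutely continuous curve $\gamma$ in $\Omega$ satisfies*

$$(u\circ\gamma)'\le(\kappa w+\eta)(\gamma)\,|\dot\gamma|+b(\gamma)\cdot\dot\gamma\quad\text{a.e.} \tag{4.3}$$

*Proof.* Write $\mathcal S(\gamma)=\int_\gamma\kappa w\,ds+\int_\gamma b\cdot dx$, so that $|\mathcal S|\le C_0\ell$ for some $C_0$. Fix $k\ge1$. By (4.2), there is $l>0$ such that $\mathcal S\ge-\ell/(4k)$ on all loops based at $0$ of length at most $3l$. Choose $0<R_k\le r_*$ with

$$2QR_k\le l,\qquad 2QR_kC_0\le l/(2k).$$

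We claim that $\mathcal S\ge-\ell/k$ on every loop based at $0$ and contained in $\{|x|\le R_k\}$. If the loop is longer than $3l$, cut it into arcs $\alpha$ with $l\le\ell(\alpha)\le2l$. Closing each of them through $0$ by two short arcs gives

$$\mathcal S(\alpha)\ge-\frac{\ell(\alpha)+l}{4k}-\frac l{2k}\ge-\frac{\ell(\alpha)}k .$$

Summing over the arcs proves the claim.

For $x\in\Omega$ with $|x|<R_k/(4Q)$, let $u_k(x)$ be the infimum of $\mathcal S+\ell/k$ over Lipschitz curves from $0$ to $x$ in $\Omega\cap\{|x|\le R_k\}$. The claim gives $u_k(0)=0$. Appending short arcs shows that $u_k$ is finite and $C_1$-Lipschitz, where $C_1=Q(C_0+1)$. Appending pieces of $\gamma$ shows that

$$(u_k\circ\gamma)'\le\big(\kappa w(\gamma)+1/k\big)|\dot\gamma|+b(\gamma)\cdot\dot\gamma\qquad\text{a.e. on }\{|\gamma|<R_k/(4Q)\}.$$

Extend $u_k$ to $\mathbb R^n$ with the same Lipschitz constant.

We now glue these functions. Choose radii $0<r_k<R_k/(4Q)$ with $r_{k+1}\le e^{-k}r_k$. Put $u(0)=0$, and $u=u_1$ on $\{|x|\ge r_2\}$. On the annulus $r_{k+1}\le|x|\le r_k$, for $k\ge2$, put

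$$u=(1-\tau_k)u_{k-1}+\tau_ku_k,\qquad\tau_k(x)=\frac{\log(r_k/|x|)}{\log(r_k/r_{k+1})} .$$

On this annulus, $|\nabla\tau_k|\le1/(k|x|)$ and $|u_k-u_{k-1}|\le2C_1|x|$. Hence $u$ is Lipschitz. At almost every time at which $\gamma$ lies in the $k$th annulus, (4.3) holds with $\frac1{k-1}+\frac{2C_1}k$ in place of $\eta$. On $\{|\gamma|\ge r_2\}$ it holds with $C_1+M$ in place of $\eta$. On $\{\gamma=0\}$ both sides vanish a.e. These errors are bounded and tend to zero at the origin, so they have a continuous majorant $\eta$ with $\eta(0)=0$. ∎

### 4.2. Proof of Theorem 4.1

**(2) implies (1).** Let $\gamma_k\rightharpoonup\gamma$ in $W^{1,2}(I)$. Then $d_k=\|\gamma_k-\gamma\|_\infty\to0$, and all the derivatives are bounded in $L^2$ by some $C$. Dominated convergence gives (A2), and Fatou's lemma handles the term $a$ in (A1).

For the term $b$, divide $I$ into $j$ equal parts. Join $\gamma_k$ to $\gamma$ by a short arc at each of the $j+1$ division points. For large $k$, this produces $j$ closed curves, each of length at most $3C/\sqrt j$. When we add their circulations, the interior short arcs cancel. Thus

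$$\Big|\int_{\gamma_k}b\cdot dx-\int_\gamma b\cdot dx\Big|\le\varpi_b\big(3C/\sqrt j\big)\,(2C+2jQd_k)+2MQd_k .$$

Let $k\to\infty$, and then $j\to\infty$.

**(1) implies (3).** This is a case of Theorem 3.3.

**(3) implies the conditions on $a$ and $c$.** Suppose that one of them fails at $x_0$. Then there are points $x_k\to x_0$ with $a(x_k)\to\bar a$ and $c(x_k)\to\bar c$, and a number $g_*\in\mathbb R$, such that

$$\bar a+g_*\bar c<a(x_0)+g_*c(x_0).$$

Choose $t_*\in(0,1)$ so that $r(t)=1+g_*(t-t_*)/2$ is positive on $[0,1]$. Put $m=r^2$, $\rho_0=m(0)\delta_{x_0}$ and $\rho_1=m(1)\delta_{x_0}$.

By (2.1), every path between these endpoints has energy at least $E_*=2\delta^2(r(1)-r(0))^2$. Equality forces $v=0$, $N=m$ and $g=\dot m/m$. It therefore holds only for $\pi[m,x_0]$.

Since $m(t_*)=1$ and $\dot m(t_*)=g_*$, there are a number $f$ and a compact interval $J\subset(0,1)$, with $t_*$ in its interior, such that

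$$m\bar a+\dot m\bar c<f<m\,a(x_0)+\dot m\,c(x_0)\quad\text{on }J .$$

Let $\gamma_k$ follow a short arc from $x_0$ to $x_k$ at constant speed before $J$, rest at $x_k$ during $J$, and return in the same way afterwards. Then $E(\pi[m,\gamma_k])\to E_*$. For large $k$, the function $L_H\pi[m,\gamma_k]$ is at most $f$ on $J$, and at most a fixed constant $C$ elsewhere.

Take $G=0$. Let $F\ge f$ be continuous, equal to $f$ near $t_*$, and at least $C$ off $J$. The paths $\pi[m,\gamma_k]$ satisfy (4.1) for large $k$, while $\pi[m,x_0]$ does not. So the infimum equals $E_*$ and is not attained.

**(3) implies the condition on $b$.** By the previous part, $c$ is continuous. Suppose that $\varpi_b(r)\not\to0$.

*Step 1: optimal small loops.* Reversing orientations if necessary, we find $\vartheta>0$ and loops whose lengths tend to zero and which satisfy $-\int b\cdot dx\ge\vartheta\ell$. After passing to a subsequence and translating, their base points $x_k$ tend to $0\in\Omega$.

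Traverse the $k$th loop the least positive number of times that gives a total length of at least $\sqrt{|x_k|}$. Connect it to $0$ by a short arc in each direction. The resulting loops are based at $0$, their lengths tend to zero, and the added length is a vanishing fraction of the total. Hence $\kappa>0$ in (4.2).

Now let $\gamma_k$ be loops based at $0$, with $\ell(\gamma_k)\to0$, that realize the upper limit in (4.2). Parametrize them with speed $|\dot\gamma_k|=w(\gamma_k)/\kappa$. Their speeds are uniformly bounded and their durations tend to zero. Along a subsequence, the time averages of $\frac12|\dot\gamma_k|^2$ converge to some $e>0$. We have

$$a(\gamma_k)=\tfrac12\kappa^2|\dot\gamma_k|^2-\Lambda,\qquad w(\gamma_k)|\dot\gamma_k|=\kappa|\dot\gamma_k|^2 .$$

So the time averages of $a(\gamma_k)$ tend to $\kappa^2e-\Lambda$, and those of $b(\gamma_k)\cdot\dot\gamma_k$ tend to $-2\kappa^2e$.

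With $u$ and $\eta$ from Lemma 4.2, define

$$\phi(x)=|x|+\frac{\eta(x)\sup w}{\kappa}+\frac{\eta(x)^2}{2\kappa^2}+\frac{\big(c(x)-c(0)-u(x)\big)^2}{2\kappa^2\delta^2}.$$

This function is continuous and nonnegative, and $\phi(0)=0$. We consider (4.1) with

$$\rho_0=\rho_1=\delta_0,\qquad F\equiv f:=-\Lambda-\kappa^2e,\qquad G=1+\phi/\Lambda .$$

*Step 2: every feasible path has $E(\mu)>e$.* Along each particle, $m\,u(\gamma)$ is absolutely continuous. Differentiate it, use (4.3), and integrate against the measure of Theorem 2.1. Since the endpoints agree, we obtain

$$0\le\int\big[(\kappa w+\eta)|v|+b\cdot v+ug\big]\,d\rho .$$

For the same reason, $\int g\,d\rho=0$. Consequently,

$$\begin{aligned}
\kappa^2E(\mu)+\int_0^1L_H\mu\,dt
&\ge\int\Big[a+\tfrac12\kappa^2|v|^2-(\kappa w+\eta)|v|+\tfrac12\kappa^2\delta^2g^2+\big(c-c(0)-u\big)g\Big]d\rho\\
&\ge\int\Big[a-\tfrac12\big(w+\eta/\kappa\big)^2-\frac{(c-c(0)-u)^2}{2\kappa^2\delta^2}\Big]d\rho\\
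&\ge\int\big(|x|-\Lambda G\big)\,d\rho .
\end{aligned}$$

The last line uses $a-w^2/2=-\Lambda$. Inserting the two constraints gives

$$\kappa^2\big(E(\mu)-e\big)\ge\int|x|\,d\rho .$$

Suppose that the right side is zero. Then $\rho$ is concentrated on $\{x=0\}$, and $v=0$ by Lemma 2.2. Since $N\le1$ and $\int g\,d\rho=0$, we get

$$\int_0^1L_H\mu\,dt=a(0)\int_0^1N\,dt\ge-M>f,$$

which contradicts $L_H\mu\le f$. Hence $E(\mu)>e$.

*Step 3: there are feasible paths with energy arbitrarily close to $e$.* The loops control $L_H$ only on average in time. We obtain a pointwise bound by concatenating them and averaging over small time shifts.

Fix $s\in(1,2]$, and let $\tilde\gamma_k$ be $\gamma_k$ traversed $s$ times faster. Along these loops, the time averages of $\frac12|\dot\gamma|^2$ and of $a+b\cdot\dot\gamma$ converge, respectively, to

$$s^2e\qquad\text{and}\qquad f_s:=f-2(s-1)\kappa^2e<f .$$

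Let $h(t)=t(1-t)$ and $0<\varepsilon<\frac12$. Consider the closed intervals $J\subset(0,1)$ whose length is the duration of some $\tilde\gamma_k$ such that:

- both averages along $\tilde\gamma_k$ are within $\varepsilon$ of their limits;
- $|J|\le\varepsilon^2\min_Jh$;
- $\phi\le\frac12\varepsilon\min_Jh$ along $\tilde\gamma_k$.

These intervals form a Vitali cover of $(0,1)$. Select a countable disjoint subfamily covering almost all of $(0,1)$. Let $\xi$ follow the associated loop on each selected interval, and put $\xi=0$ elsewhere. Since all the loops are based at $0$, the curve $\xi$ is Lipschitz, with a constant independent of $\varepsilon$ and $s$.

For $\alpha\in[0,1]$, the map $t\mapsto t+\alpha\varepsilon h(t)$ is a diffeomorphism of $[0,1]$ with derivative $1+O(\varepsilon)$. Set

$$\xi_\alpha(t)=\xi\big(t+\alpha\varepsilon h(t)\big),\qquad m=1-\varepsilon h,\qquad\mu=\int_0^1\pi[m,\xi_\alpha]\,d\alpha .$$

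This is a path from $\delta_0$ to $\delta_0$.

At a time $t\in(0,1)$, averaging in $\alpha$ amounts to averaging over the window $W_t=[t,t+\varepsilon h(t)]$. On this window, $h\le2h(t)$. Each selected interval meeting $W_t$ therefore has length at most $2\varepsilon|W_t|$, and at most two of them are not contained in $W_t$. It follows that the averages over $W_t$ of $\frac12|\dot\xi|^2$ and of $a(\xi)+b(\xi)\cdot\dot\xi$ are $s^2e+O(\varepsilon)$ and $f_s+O(\varepsilon)$, uniformly in $t$.

We also have $m=1+O(\varepsilon)$ and $\dot m=O(\varepsilon)$. Linearity of $L_H$ and Jensen's inequality for $E$ now give

$$\|L_H\mu-f_s\|_{L^\infty}=O(\varepsilon),\qquad E(\mu)\le s^2e+O(\varepsilon).$$

Finally, $\phi(\xi)\le\varepsilon h(t)$ on $W_t$. Since $\Lambda\ge1$,

$$\int G\,d\rho_t\le\big(1-\varepsilon h(t)\big)\big(1+\varepsilon h(t)\big)\le1 .$$

As $f_s<f$, the path $\mu$ satisfies (4.1) when $\varepsilon$ is small. Letting $\varepsilon\to0$ and then $s\to1$ shows that the problem is feasible, with infimum at most $e$. By Step 2 it has no minimizer. ∎

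## 5. Examples

### 5.1. Budget constraints on the source

Let $\Omega=[0,1]$ and $C>0$. Consider a budget of the kind used in [NBNC25, Section 5.4]:

$$0\le\zeta_t\big([\tfrac12,1]\big)\le C .$$

Its source weight is discontinuous, so it is not admissible. Here existence fails even with these constant bounds and no other constraint.

Take $\rho_0=C\delta_{1/2}$, $\rho_1=4C\delta_{1/2}$ and $m(t)=C(1+t)^2$. By (2.1), the unique unconstrained minimizer is $\pi[m,\frac12]$. It violates the budget, since $\dot m\ge2C$. The paths $\pi[m,\frac12-\varepsilon t(1-t)]$ create no mass in $[\frac12,1]$, and their energies tend to the unconstrained minimum as $\varepsilon\downarrow0$. So the problem is feasible and has no minimizer.

### 5.2. Flow constraints on the momentum

When $n=1$, the circulation of any bounded Borel field around a loop vanishes. Every static bounded Borel momentum weight is therefore allowed.

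When $n\ge2$, let $\nu$ be a unit vector and let $R=\{s_1<x\cdot\nu<s_2\}$ be a slab, one of whose faces meets the interior of $\Omega$. Then $(0,\mathbf v\mathbf 1_R,0)$ is admissible if and only if $\mathbf v$ is parallel to $\nu$. Indeed, in the parallel case all circulations vanish. Otherwise $\mathbf v$ has a tangential part $\mathbf v_T\ne0$. A small square of side $r$ straddling the face, with sides parallel to $\nu$ and $\mathbf v_T$, then has circulation $\pm r|\mathbf v_T|$.

Moving interfaces are covered as well. For a Lipschitz function $s$, take

$$H(t,x)=\mathbf 1_{\{x\cdot\nu>s(t)\}}\,\big(-\dot s(t),\ \nu,\ 0\big).$$

The integrand in (A1) is $\frac d{dt}(\gamma\cdot\nu-s)_+$, so both $H$ and $-H$ are admissible. Yet $H^\rho(t,\cdot)$ is not lower semicontinuous when $\dot s(t)>0$ and the interface meets the interior of $\Omega$. Admissibility of a time-dependent function therefore cannot be decided by freezing $t$.

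### 5.3. Entropy, variance, congestion and convex constraints

Each of the following defines a weak* closed set $\mathcal K_t$:

- an entropy bound $\int\varrho\log\varrho\,dx\le F(t)$, where $\rho_t=\varrho\,dx$;
- a congestion bound $\rho_t\le\bar\rho_t$;
- an upper or lower bound on the variance of a probability measure $\rho_t$.

Theorem 3.3 applies to all of them.

More generally, let $\Phi:\mathcal M(\Omega)^{n+2}\to(-\infty,+\infty]$ be proper, convex and weak* lower semicontinuous. It is the supremum of its weak* continuous affine minorants. Countably many of these suffice, since $C(\Omega)^{n+2}\times\mathbb R$ is separable. Thus the condition

$$\Phi(\rho_t,\omega_t,\zeta_t)\le F(t)\quad\text{for a.e. }t$$

is a countable family of admissible constraints, for any measurable $F$. This gives the extension of the continuous existence theorem asked for in [NBNC25, Section 6].

## 6. Conclusions, Future Work and Limitations

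Among bounded Borel constraint functions, the admissible ones are exactly those that can be combined freely with continuous constraints without losing the implication from feasibility to existence. For static functions, continuity is necessary for the source weight, but not for the density or momentum weights.

Our results do not decide feasibility. They also do not say that every problem with a non-admissible constraint lacks a minimizer. In particular, we make no claim about the Gaussian endpoints used in the experiments of [NBNC25]. For time-dependent $H$, Theorem 3.5 uses countably many auxiliary constraints, and we do not know whether finitely many always suffice. It would also be useful to identify the relaxed problem associated with a non-admissible constraint.

## References

[Amb87] L. Ambrosio. New lower semicontinuity results for integral functionals. *Rend. Accad. Naz. Sci. XL*, 11:1–42, 1987.

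[BB00] J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.*, 84:375–393, 2000.

[BCF22] K. Bredies, M. Carioni, and S. Fanzon. A superposition principle for the inhomogeneous continuity equation with Hellinger–Kantorovich-regular coefficients. *Comm. Partial Differential Equations*, 47, 2022. arXiv:2007.06964.

[BCNN24] M. Bauer, N. Charon, T. Needham, and M. Nishino. Path constrained unbalanced optimal transport. arXiv:2402.15860.

[BF20] K. Bredies and S. Fanzon. An optimal transport approach for solving dynamic inverse problems in spaces of measures. *ESAIM Math. Model. Numer. Anal.*, 54, 2020.

[BJO09] G. Buttazzo, C. Jimenez, and E. Oudet. An optimization problem for mass transportation with congested dynamics. *SIAM J. Control Optim.*, 48, 2009.

[CPSV18] L. Chizat, G. Peyré, B. Schmitzer, and F.-X. Vialard. An interpolating distance between optimal transport and Fisher–Rao metrics. *Found. Comput. Math.*, 18:1–44, 2018.

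[DBD83] E. De Giorgi, G. Buttazzo, and G. Dal Maso. On the lower semicontinuity of certain integral functionals. *Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur.*, 74, 1983.

[DMP09] T. De Pauw, L. Moonens, and W. F. Pfeffer. Charges in middle dimensions. *J. Math. Pures Appl.*, 92, 2009.

[GNV20] T. Gallouët, A. Natale, and F.-X. Vialard. Generalized compressible flows and solutions of the H(div) geodesic problem. *Arch. Ration. Mech. Anal.*, 235, 2020. arXiv:1806.10825.

[KMV16] S. Kondratyev, L. Monsaingeon, and D. Vorotnikov. A new optimal transport distance on the space of finite Radon measures. *Adv. Differential Equations*, 21, 2016.

[LMS18] M. Liero, A. Mielke, and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.*, 211:969–1117, 2018.

[Mañ97] R. Mañé. Lagrangian flows: the dynamics of globally minimizing orbits. *Bol. Soc. Brasil. Mat.*, 28, 1997.

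[NBNC25] M. Nishino, M. Bauer, T. Needham, and N. Charon. A Benamou–Brenier proximal splitting method for constrained unbalanced optimal transport. arXiv:2512.09250.

[WR26] D. Wu and A. Rantzer. Dynamical unbalanced optimal transport: duality, reachability, and computation. arXiv:2611.03573.
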